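# Sharp Hardness Thresholds for Real Colorings, Width and Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar, Newman and Nikolov proved that for $O(N)$ sets on $N$ elements it is NP-hard to tell discrepancy zero from discrepancy $\Omega(\sqrt N)$. We determine how far the notion of a coloring must be relaxed before this hardness disappears. Allow real colors with mean square at least one and absolute value at most $\beta\sqrt{2\ln N}$, for a constant $\beta>0$. We show that the gap between zero and $\Omega(\sqrt N)$ remains NP-hard for every $\beta<1/\sqrt2$. For $1/\sqrt2\le\beta<1$, on systems of discrepancy zero, it is NP-hard to reach discrepancy $N^{1-\beta^2-\varepsilon}$, while a randomized polynomial time algorithm reaches $N^{1-\beta^2+\varepsilon}$. For $\beta>1$ the algorithm reaches zero.

The same reduction settles the approximability of two classical problems, including the leading constant. For every fixed $\varepsilon>0$, it is NP-hard to approximate the width of $n$ points in high dimension within $(1-\varepsilon)\sqrt{2\ln n}$, which matches semidefinite programming. It is also NP-hard to approximate the maximum of a quadratic form with zero diagonal over $\{-1,1\}^N$ within $(1-\varepsilon)\ln N$, and we give a randomized $(1+\varepsilon)\ln N$ approximation for large $N$.

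## 1 Introduction

Let $S_1,\dots,S_M$ be subsets of $N$ elements. The discrepancy of a vector $x\in\mathbb R^N$ is $\max_j|\sum_{i\in S_j}x_i|$, and the discrepancy of the set system is the least discrepancy of a coloring $x\in\{-1,1\}^N$. When $M=O(N)$, a coloring of discrepancy $O(\sqrt N)$ always exists [Spe85] and can be found efficiently [Ban10]. Charikar, Newman and Nikolov [CNN11] asked whether an algorithm can do better on instances whose optimum is small. They showed that it cannot, unless P = NP, even when the optimum is zero.

A small optimum does help if we accept real colors. Call $x\in\mathbb R^N$ a *$B$-coloring* if
$$\|x\|_2^2\ge N\qquad\text{and}\qquad\|x\|_\infty\le B .$$
The $1$-colorings are the ordinary ones. For larger $B$, the vector $x/B$ is a fractional partial coloring, the kind of object from which discrepancy algorithms build full colorings. On a system of discrepancy zero, Gaussian rounding of the semidefinite relaxation gives a $B$-coloring of discrepancy zero with $B\approx\sqrt{2\ln N}$. So the promise of a perfect coloring is worthless at $B=1$ and can be fully exploited at $B\approx\sqrt{2\ln N}$. What happens in between, and is there a better way to use the promise than sampling a Gaussian?

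In this paper we determine the exponent over the whole range. Our main theorem is the following.

**Theorem 1 (Main Theorem)** *Fix $\beta,\varepsilon>0$ and let $B=\beta\sqrt{2\ln N}$.*

**(a)** *If $\beta<1$, there is a constant $c>0$ such that, for set systems with $M\le3N$, it is NP-hard to distinguish between the cases* **(1)** *the discrepancy is zero, and* **(2)** *every $B$-coloring has discrepancy greater than $\min\{c\sqrt N,\ N^{1-\beta^2-\varepsilon}\}$.*

**(b)** *Given a set system of discrepancy zero with $N$ large enough, a randomized polynomial time algorithm finds a $B$-coloring of discrepancy at most $N^{1-\beta^2+\varepsilon}$. If $\beta>1$, it finds one of discrepancy zero.*

Bansal's algorithm matches the first term of the minimum and part (b) matches the second. The main theorem of [CNN11] therefore holds, with the same gap $\Omega(\sqrt N)$, for all $B$ up to $(1-\varepsilon)\sqrt{\ln N}$. For example, even if a perfect coloring exists, it is NP-hard to give signs to any $t\ge(1+\varepsilon)N/\ln N$ of the elements with discrepancy $o(\sqrt t)$.

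The trade-off has two break points, at $B^2=2\ln N$ and at $B^2=\ln N$. Each corresponds to the approximation threshold of a classical problem.

The *spherical discrepancy* of a set system is the least discrepancy of a real vector with $\|x\|_2^2=N$. The *width* of a point set is the least distance between two parallel hyperplanes that enclose it. The dimension is part of the input.

**Theorem 2** *Fix $\varepsilon>0$. For set systems with $M\le4N$, it is NP-hard to distinguish discrepancy $1$ from spherical discrepancy at least $(1-\varepsilon)\sqrt{2\ln N}$. It is NP-hard to approximate the width of $n$ points within $(1-\varepsilon)\sqrt{2\ln n}$.*

Both factors are attained, with $1+\varepsilon$ in place of $1-\varepsilon$, by the semidefinite method of Nemirovski, Roos and Terlaky [NRT99]. Brieden [Bri02] ruled out a constant factor for the width. The best earlier bound that we know of is due to Varadarajan, Venkatesh, Ye and Zhang [VVYZ07]. It is $(\log n)^{\delta}$ for some $\delta>0$, assuming that NP has no quasi-polynomial time algorithms. Jones and McPartlon [JM20] studied spherical discrepancy for systems of unit vectors and proved it APX-hard.

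In MAX-QP, we are given a symmetric $N\times N$ matrix $C$ with zero diagonal, and we maximize $x^TCx$ over $x\in\{-1,1\}^N$.

**Theorem 3** *Fix $\varepsilon>0$. It is NP-hard to approximate* MAX-QP *within $(1-\varepsilon)\ln N$. For $N$ large enough, a randomized polynomial time algorithm approximates it within $(1+\varepsilon)\ln N$.*

An $O(\log N)$ approximation was known [NRT99, Meg01, CW04], as was an integrality gap of the same order [AMMN06]. Hardness within a power of $\log N$ was proved by Arora et al. [ABH+05] and improved by Khot and Safra [KS13]. Minzer and Zheng [MZ24] reached $(\log N)^{1-o(1)}$. These reductions take quasi-polynomial time. Ours are deterministic and take polynomial time, with an exponent that depends on the fixed constants.

All three hardness results come from one statement about subspaces. It is NP-hard to tell whether a subspace contains a sign vector, or whether each of its vectors has a coordinate as large as that of a random vector of the same length. The closest earlier statements are those of Guruswami, Raghavendra, Saket and Wu [GRSW16] for $\ell_p$ with $p$ fixed, and of Briët, Regev and Saket [BRS17] for $\ell_1$. They obtain the optimal Gaussian constants from smooth LABEL-COVER. See [Bha26] for recent work on sections of the $\ell_1$ ball. Our gadget needs no smoothness, and its size is polynomial in the alphabet. This is what lets the gap grow at the optimal rate.

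## 2 Preliminaries

We identify a set system with its $M\times N$ incidence matrix $A$, so the discrepancy of $x$ is $\|Ax\|_\infty$. For $y\in\mathbb R^L$ we write $\operatorname{rms}(y)=\|y\|_2/\sqrt L$. The statement about subspaces is the following.

**Theorem 4** *Fix $\delta>0$. Let $W$ be an $L\times d$ integer matrix such that $d$ and the $\ell_1$ norm of each row are at most $L^\delta$. It is NP-hard to distinguish between the cases*

**(1)** *$Wa\in\{-1,1\}^L$ for some $a\in\{0,1\}^d$, and*

**(2)** *$\|Wa\|_\infty\ge(1-\delta)\sqrt{2\ln L}\cdot\operatorname{rms}(Wa)$ for all $a\in\mathbb R^d$.*

In the reductions we assume that the instance is larger than any required function of the fixed constants. Smaller instances can be solved by exhaustive search.

The algorithms use two standard estimates. The first follows from the Paley–Zygmund inequality and $\mathbb E\|G\|_2^4\le3(\mathbb E\|G\|_2^2)^2$.

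**Fact 1** *If $G$ is a centered Gaussian vector and $0<\delta<1$, then $\|G\|_2^2\ge(1-\delta)\mathbb E\|G\|_2^2$ with probability at least $\delta^2/3$. If $g$ is a centered Gaussian of variance at most $1$ and $\tau\ge1$, then*
$$\Pr[|g|>\tau]\le\mathbb E\big[g^2\mathbf 1_{|g|>\tau}\big]\le2\tau e^{-\tau^2/2}.$$

Semidefinite programs are solved, and Gaussians sampled, to polynomially many bits. The slack in our estimates absorbs the resulting errors.

### 2.1 Overview

We prove Theorem 4 by a reduction from LABEL-COVER. There is one variable for each vertex $v$ on one side and each of its labels. Consider a vertex $u$ on the other side. For each label $\sigma$ of $u$, choose a neighbor $v$ and add up, with arbitrary signs, the variables of $v$ that project to $\sigma$. Then sum over $\sigma$. On the indicator vector of a satisfying labeling exactly one term survives, so the sum is $\pm1$. Assigning different neighbors to different labels is an idea from Feige's partition systems for SET-COVER [Fei98].

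Now suppose that the instance has small value, and make the choices at random. For a suitable $u$, no label accounts for much of the variance. The sum then consists of many independent symmetric terms of small variance, and we show that such a sum has tails at least as heavy as those of a Gaussian.

We cannot afford a row for every choice. Instead we hash the labels into groups and take the product of short lists of choices, one list for each group, in the manner of Naor, Schulman and Srinivasan [NSS95]. Section 3 gives this construction and Section 4 analyzes it. In Section 5 we turn $W$ into a set system using Hadamard matrices, as in [CNN11]. Section 6 proves Theorems 2 and 3.

### 2.2 Label-Cover

An instance of LABEL-COVER is a bipartite multigraph $(V,U,E)$ without isolated vertices, an alphabet $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge $e$. A labeling $\ell$ of the vertices satisfies $e=(v,u)$ if $\pi_e(\ell(v))=\ell(u)$. The value $\operatorname{val}$ is the largest fraction of edges that a labeling satisfies. Let $n=\max\{|E|,R\}$. We use the following theorem of Dinur and Steurer [DS14], which builds on Moshkovitz and Raz [MR10].

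**Theorem 5 ([DS14])** *For every constant $c>0$, it is NP-hard to distinguish $\operatorname{val}=1$ from $\operatorname{val}\le(\ln n)^{-c}$.*

We only need $c=4$.

## 3 The Matrix $W$

Fix $0<\delta\le1/100$ and an instance of LABEL-COVER. Let $b$ be the least power of two with $b^4\ge\delta^{-2}\ln n$. Set $k=b^{15}$, and let $Q$ be an integer between $e^{b/2}$ and $2e^{b/2}$.

A *class* is a pair $c=(g,t)\in[b^3]\times[b^3]$, and we say that it belongs to *group* $g$. A *plan* is a list $\omega=(\xi_t,j_t)_{t\in[b^3]}$ with $\xi_t\in\{-1,1\}$ and $j_t\in[k]$. Let $\Omega$ be the set of plans. Its size $(2k)^{b^3}$ is a power of two and exceeds $Q$.

Let $P$ be the least power of two with $P\ge nk$, so $P\le n^2$. Recall that the values of a random polynomial of degree less than $r$ over a finite field are uniform and $r$-wise independent. The matrix $W$ has one row for each outcome of the following six independent uniform choices.

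1. Choose an edge of $E$, and let $u$ be its endpoint in $U$.
2. Choose pairwise independent edges $e_j=(v_j,u)$ for $j\in[k]$. To do this, evaluate a random polynomial of degree at most one over $\mathbb F_P$ at $k$ fixed points. Then apply a fixed map from $\mathbb F_P$ onto the edges at $u$ whose fibers have size at most $2P/\deg(u)$.
3. Choose a map $h$ from $[R]$ to the classes with uniform, pairwise independent values, using $P^2$ outcomes.
4. Choose uniform, 4-wise independent signs $s(j,i)$ for $(j,i)\in[k]\times[R]$, using $P^4$ outcomes.
5. Choose uniform, pairwise independent plans $\omega^1,\dots,\omega^Q$, using $|\Omega|^2$ outcomes.
6. For each group $g$, choose an index $q_g\in[Q]$ and a sign $\eta_g$.

The columns of $W$ are indexed by $V\times[R]$. We write a vector $a$ as $(a_v)_{v\in V}$ with $a_v\in\mathbb R^R$. Given choices 1–4, define
$$z_{c,j}=\sum_{i:\ h(\pi_{e_j}(i))=c}s(j,i)\,a_{v_j}(i),\qquad F_g(\omega)=\sum_{t\in[b^3]}\xi_t\,z_{(g,t),j_t}. \tag{1}$$
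The row of $W$ is the linear form
$$a\ \mapsto\ \sum_{g\in[b^3]}\eta_g\,F_g(\omega^{q_g}). \tag{2}$$

The number of rows is $L=|E|\,P^8\,|\Omega|^2\,(2Q)^{b^3}$. We have $\ln(|E|P^8)\le17\ln n\le17\delta^2b^4$ and $\ln|\Omega|=O(b^3\ln b)$. Hence
$$b^4\ \le\ 2\ln L\ \le\ (1+\delta)\,b^4. \tag{3}$$
Since $b^4\le16\delta^{-2}\ln n$, the matrix can be written down in polynomial time. It has at most $n^2$ columns. Each pair $(j,i)$ contributes at most one term to (2), so each row has $\ell_1$ norm at most $kR\le n^2$. By (3), $n^2\le L^{4\delta^2}\le L^\delta$.

**Lemma 1** *If $\operatorname{val}=1$, then $Wa\in\{-1,1\}^L$ for some 0-1 vector $a$.*

*Proof:* Let $\ell$ satisfy every edge, and let $a_v$ be the indicator vector of $\ell(v)$. For every $j$, we have $z_{c,j}=\pm1$ if $c=h(\ell(u))$ and $z_{c,j}=0$ otherwise. The sum (2) contains exactly one term $\pm z_{c,j}$ for each class $c$. □

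**Lemma 2** *For every real vector $a$,*
$$\operatorname{rms}(Wa)^2=\mathbb E\Big[\frac1k\sum_j\|a_{v_j}\|_2^2\Big]\qquad\text{and}\qquad\|Wa\|_\infty\ge\max_v\|a_v\|_2 ,$$
*where the expectation is over choices 1 and 2.*

*Proof:* Fix choices 1 and 2. Averaging the square of (2) over choice 4 leaves the sum of $a_{v_j}(i)^2$ over the pairs $(j,i)$ that occur in (2). Over choice 5, each pair occurs with probability $1/k$. So the rows with the given choices 1 and 2 have mean square $\frac1k\sum_j\|a_{v_j}\|_2^2$. This proves the first claim.

The polynomial in choice 2 may be constant, so for each $v$ there is an outcome with $v_1=\dots=v_k=v$. This proves the second claim. □

## 4 Proof of Theorem 4

We need a lower bound on the tail of a sum whose terms have small variance but may take large values.

**Lemma 3** *For every $0<\delta<1$ the following holds when $T$ is large enough. Let $Y_1,\dots,Y_r$ be independent symmetric random variables, each of which takes each of its values with probability at least $e^{-\sqrt T/4}$. Suppose that those $Y_t$ with variance at most $\delta$ have total variance at least $T$. Then*
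$$\Pr\Big[\sum_tY_t\ge(1-\delta)T\Big]\ \ge\ e^{-(1+\delta)T/2}.$$

The proof is in Appendix A.

Assume that $\operatorname{val}\le(\ln n)^{-4}$. Then $\operatorname{val}=O(b^{-16})$, so $4\operatorname{val}\le1/k$. Fix $a$ with $\operatorname{rms}(Wa)=1$. We will show that
$$\|Wa\|_\infty\ge(1-5\delta)\,b^2. \tag{4}$$
By Lemma 2, we may assume that $\|a_v\|_2^2\le b^4$ for all $v$. We find a row that proves (4) by fixing the six choices in order.

For an edge $e=(v,u)$ and a label $\sigma$, let
$$p_e(\sigma)=\sum_{i:\ \pi_e(i)=\sigma}a_v(i)^2 .$$
Given choices 1 and 2, let $p=\frac1k\sum_jp_{e_j}$.

**Lemma 4** *Choices 1 and 2 can be made so that $\|p\|_1\ge1-\delta$ and $\|p\|_2^2\le b^{-6}\|p\|_1$.*

*Proof:* Let $\bar p_u$ be the average of $p_e$ over the edges at $u$. Label each $u$ by a largest coordinate of $\bar p_u$. Label each $v$ at random, giving label $i$ probability at least $a_v(i)^2/b^4$. The expected fraction of satisfied edges is at least $b^{-4}\,\mathbb E_u\|\bar p_u\|_\infty$, where $u$ is distributed as in choice 1. Since $\|\bar p_u\|_1\le b^4$, it follows that
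$$\mathbb E_u\|\bar p_u\|_2^2\le b^4\,\mathbb E_u\|\bar p_u\|_\infty\le b^8\operatorname{val}.$$

Given $u$, the edges $e_j$ and $e_{j'}$ are independent for $j\ne j'$, and each takes any one value with probability at most $2/\deg(u)$. Thus $\mathbb E\langle p_{e_j},p_{e_{j'}}\rangle\le4b^8\operatorname{val}$. We also have $\|p_{e_j}\|_2^2\le b^8$. Therefore
$$\mathbb E\|p\|_2^2\le b^8\,(4\operatorname{val}+1/k)\le2b^{-7}.$$
By Lemma 2, $\mathbb E\|p\|_1=1$. So some outcome has $\|p\|_1-b^6\|p\|_2^2\ge1-2/b\ge1-\delta$, which gives both claims. □

Fix such an outcome, and divide $a$ by $\sqrt{\|p\|_1}$. Undoing this scaling at the end will cost a factor of at worst $1-\delta$. We now have
$$\|p\|_1=1,\qquad\|p\|_2^2\le2b^{-6}. \tag{5}$$

Given choices 3 and 4, the *weight* of a class is $w_c=\frac1k\sum_jz_{c,j}^2$. A class is *light* if $w_c\le\delta b^{-4}$. A group is *good* if its light classes have total weight at least $(1-\delta)b^{-3}$.

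**Lemma 5** *Choices 3 and 4 can be made so that at least $(1-\delta)b^3$ groups are good.*

*Proof:* First fix $h$, and let $m_c=\sum_{\sigma:h(\sigma)=c}p(\sigma)$. Then $\mathbb E_sw_c=m_c$. By 4-wise independence, $\mathbb E_sz_{c,j}^4\le3(\mathbb E_sz_{c,j}^2)^2$, so the triangle inequality in $L_2$ gives $\mathbb E_sw_c^2\le3m_c^2$. The weights of different classes are quadratic polynomials in disjoint sets of signs. Hence they are uncorrelated given $h$.

There are $b^6$ classes, so (5) gives $\mathbb E_hm_c^2\le b^{-12}+b^{-6}\|p\|_2^2\le3b^{-12}$. For each group $g$ we obtain
$$\sum_{c\in g}\mathbb E\,w_c^2\le9b^{-9}. \tag{6}$$

The total weight of $g$ has mean $b^{-3}$. Its conditional mean $\sum_{c\in g}m_c$ has variance at most $b^{-3}\|p\|_2^2\le2b^{-9}$. By (6), the total weight has variance at most $11b^{-9}$. So it falls below $(1-\delta/2)b^{-3}$ with probability at most $44/(\delta^2b^3)$.

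Again by (6), the classes of $g$ that are not light have expected total weight at most $9b^{-5}/\delta$. This weight exceeds $\delta b^{-3}/2$ with probability at most $18/(\delta^2b^2)$.

Thus each group is good with probability at least $1-\delta$, and the lemma follows by averaging. □

Fix such an outcome. Say that a plan $\omega$ *succeeds* on group $g$ if $F_g(\omega)\ge(1-\delta)^2/b$.

**Lemma 6** *Choice 5 can be made so that, for at least $(1-\delta)^2b^3$ groups, one of $\omega^1,\dots,\omega^Q$ succeeds.*

*Proof:* Let $g$ be good and let $\omega$ be a uniform plan. The variables $Y_t=b^2\xi_tz_{(g,t),j_t}$ are independent and symmetric. Each takes each of its values with probability at least $1/(2b^{15})$, and $Y_t$ has variance $b^4w_{(g,t)}$. So Lemma 3 applies with $T=(1-\delta)b$. It shows that $\omega$ succeeds on $g$ with probability $\theta\ge e^{-(1-\delta^2)b/2}$.

By pairwise independence and Chebyshev's inequality, all of $\omega^1,\dots,\omega^Q$ fail on $g$ with probability at most $1/(\theta Q)\le e^{-\delta^2b/2}\le\delta$. Now average over the good groups. □

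It remains to make choice 6. In each group given by Lemma 6, take a successful plan and $\eta_g=1$. In each other group, take any plan and a sign that makes its contribution nonnegative. The resulting row has value at least $(1-\delta)^4b^2$, and undoing the scaling gives (4).

By (3) and (4), every $a$ satisfies $\|Wa\|_\infty\ge(1-6\delta)\sqrt{2\ln L}\cdot\operatorname{rms}(Wa)$. Together with Lemma 1 and Theorem 5, this proves Theorem 4 after replacing $\delta$ by $\delta/6$.

## 5 Set Systems and Real Colorings

We now prove the Main Theorem. We replace each coordinate of $Wa$ by many elements, so that a small violation of a linear equation causes a large discrepancy. A Hadamard set system forces these elements to receive nearly equal colors.

### 5.1 The Set System

Fix $0<\beta<1$ and $\varepsilon>0$. Choose $0<\delta\le1/10$ so small that $\gamma=\beta^2/(1-3\delta)^2$ satisfies
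$$\gamma<1\qquad\text{and}\qquad(1+2\delta)\gamma<\beta^2+\varepsilon .$$
Let $W$ be an instance from Theorem 4, and let $\rho=\lfloor L^\delta\rfloor$. Introduce variables $y_1,\dots,y_L$ and $t_0,\dots,t_d$, and the equations
$$2y_r-\sum_{i=1}^dW_{ri}\,(t_i+t_0)=0,\qquad r\in[L]. \tag{7}$$
In each equation, every $t_i$ has a coefficient of absolute value at most $\rho$. The absolute values of all the coefficients sum to at most $2+2\rho$.

The ground set is a disjoint union of *cells* of equal size $\kappa$. Each $y_r$ has two *positive* and two *negative* cells. Each $t_i$ has $\rho$ cells of each sign. The number of cells is $m=4L+O(L^{2\delta})$. Let $\kappa$ be the largest power of two for which $N=m\kappa\le L^{1/\gamma}$. Then $N=\Theta(L^{1/\gamma})$, and
$$B=\beta\sqrt{2\ln N}\le(1-3\delta)\sqrt{2\ln L},\qquad\kappa L^{-2\delta}\ge N^{1-\beta^2-\varepsilon}. \tag{8}$$

Let $H_1$ consist of $m$ columns of a Sylvester–Hadamard matrix of order $m'$, where $m\le m'<2m$. Let $H_2$ be the Sylvester–Hadamard matrix of order $\kappa$ with its all-ones row deleted. Set $H=H_1\otimes H_2$. We identify the columns of $H$ with the elements, each given by its cell and its position in the cell.

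The system $A$ contains the following sets.

1. For each variable, the union of any one of its positive cells with any one of its negative cells.
2. For each equation in (7), one union of cells. A variable with coefficient $w$ contributes $|w|$ of its cells that have the sign of $w$.
3. The ground set, and for each row of $H$, the set of positions of its $+1$ entries.

There are $5L+O(L^{3\delta})\le N$ sets of the first two kinds and at most $2N$ of the third. So $M\le3N$.

**Lemma 7** *Let $\bar x$ be obtained from $x\in\mathbb R^N$ by replacing each entry with the mean of its cell. Then $\|x-\bar x\|_2\le3\|Ax\|_\infty$.*

*Proof:* We have $H_1^TH_1=m'I$ and $H_2^TH_2=\kappa I-J$, where $J$ is the all-ones matrix. Hence $\|Hx\|_2^2=m'\kappa\|x-\bar x\|_2^2$. Since $H$ has fewer than $m'\kappa$ rows, $\|Hx\|_\infty\ge\|x-\bar x\|_2$. Each entry of $Hx$ is twice the sum of $x$ over a set of the third kind, minus its sum over the ground set. □

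### 5.2 Proof of Theorem 1(a)

Suppose that $Wa\in\{-1,1\}^L$ for a 0-1 vector $a$. Then $y=Wa$, $t_0=1$ and $t_i=2a_i-1$ form a $\pm1$ solution of (7). Color the positive cells of each variable with its value, and its negative cells with the opposite value. The sets of the first two kinds and the ground set have discrepancy zero. Every other set contains exactly half of each cell, so it has discrepancy zero as well.

Now suppose that $W$ is in case (2) of Theorem 4. Assume for a contradiction that some $B$-coloring $x$ has discrepancy
$$D\le\min\{(\delta/3)\sqrt N,\ N^{1-\beta^2-\varepsilon}\}.$$
By (8), $\zeta=D/\kappa$ is at most $L^{-2\delta}$.

Give each variable the mean of $x$ on its first positive cell as its value. By the sets of the first kind, each positive cell has mean within $2\zeta$ of this value, and each negative cell has mean within $2\zeta$ of its negation. By the sets of the second kind, the left side of (7) has absolute value at most $\zeta+2\zeta(2+2\rho)=o(1)$. Setting $a_i=(t_i+t_0)/2$, we obtain
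$$\|y-Wa\|_\infty=o(1). \tag{9}$$

By Lemma 7,
$$\|\bar x\|_2^2=\|x\|_2^2-\|x-\bar x\|_2^2\ge(1-\delta^2)N .$$
The cells of $t_0,\dots,t_d$ contribute only $O(L^{2\delta-1}B^2N)=o(N)$ to this sum. Hence $\operatorname{rms}(y)\ge\sqrt{1-\delta^2}-o(1)$, and (9) gives $\operatorname{rms}(Wa)\ge1-\delta$. Since $\|y\|_\infty\le B$, we conclude that
$$B+o(1)\ \ge\ \|Wa\|_\infty\ \ge\ (1-\delta)^2\sqrt{2\ln L}.$$
This contradicts (8), and proves part (a) with $c=\delta/3$.

### 5.3 Proof of Theorem 1(b)

This is Gaussian rounding followed by truncation, as in [NRT99, CW04]. Fix a small $\delta>0$. Maximize $\operatorname{tr}X$ over positive semidefinite matrices $X$ with range in $\ker A$ and diagonal entries at most $1$. The optimum is $N$, because the discrepancy is zero. Compute such an $X$ with $\operatorname{tr}X\ge(1-\delta)N$, and sample a centered Gaussian $G$ with covariance $X$. We work in a rational basis of $\ker A$, so that $AG=0$ holds exactly.

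Let $\tau=(1-2\delta)B$. Let $e$ agree with $G$ on the coordinates where $|G_i|>\tau$, and be zero elsewhere. By Fact 1 and Markov's inequality, with probability at least $\delta^2/3-o(1)$ we have both
$$\|G\|_2^2\ge(1-\delta)^2N\qquad\text{and}\qquad\|e\|_2^2\le N^{1-(1-3\delta)^2\beta^2}.$$
Repeat until this happens. Then $x=(G-e)/(1-2\delta)$ is a $B$-coloring. The nonzero entries of $e$ exceed $1$ in absolute value, so for small $\delta$,
$$\|Ax\|_\infty\le2\|e\|_1\le2\|e\|_2^2\le N^{1-\beta^2+\varepsilon}.$$
If $\beta>1$ and $\delta$ is small, then $\|e\|_2^2<1$. In that case $e=0$ and $Ax=0$.

## 6 Width and Quadratic Programming

### 6.1 Proof of Theorem 2

We may assume that $\varepsilon<1$. Apply Theorem 1(a) with $\beta=1-\varepsilon$ and with slack $(1-\beta^2)/2$ in the exponent. Add the $N$ singletons to the system, and call the result $A$.

In case (1), the discrepancy of $A$ is $1$. In case (2), consider any $x$ with $\|x\|_2^2=N$. If $\|x\|_\infty>B$, then a singleton has discrepancy greater than $B$. Otherwise $x$ is a $B$-coloring, and its discrepancy is $N^{\Omega(1)}>B$. This proves the first claim.

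For the second, take the rows of $A$ and their negations as a set of $n=\Theta(N)$ points. This set is symmetric about the origin, so its width is $2\min_{\|x\|_2=1}\|Ax\|_\infty$. That is $2/\sqrt N$ times the spherical discrepancy of $A$. Since $\ln n=\ln N+O(1)$ and $\varepsilon$ is arbitrary, the claim follows. □

We recall from [NRT99] why these factors are optimal. The width of affinely spanning points $p_1,\dots,p_n$ is $2/\max\|x\|_2$, where the maximum is over pairs $(x,t)$ with $|\langle p_j,x\rangle-t|\le1$ for all $j$. The semidefinite relaxation gives a Gaussian pair $(x,t)$ for which each constrained form has variance at most $1$ and $\mathbb E\|x\|_2^2$ is at least the squared maximum. By Fact 1, with probability $\delta^2/3-o(1)$ the sample keeps a $1-\delta$ fraction of this expectation, and all $n$ forms are at most $(1+\delta)\sqrt{2\ln n}$ in absolute value. The same argument without $t$ applies to spherical discrepancy.

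### 6.2 Proof of Theorem 3

**Hardness.** Let $W$ be an instance from Theorem 4, and let $\Pi$ be the orthogonal projection onto its column space. The matrix $\Pi$ is rational and can be computed in polynomial time. Define
$$\Phi(y)=\|\Pi y\|_2^2-L\,\|y-\Pi y\|_2^2,\qquad y\in[-1,1]^L.$$

In case (1), some sign vector has $\Phi(y)=L$. In case (2), let $\Gamma=2(1-\delta)^2\ln L$ and $r=\|y-\Pi y\|_2$. Then $\|\Pi y\|_\infty\le1+r$, so $\|\Pi y\|_2^2\le L(1+r)^2/\Gamma$. Maximizing over $r$ gives
$$\Phi(y)\le L\Big(\frac{(1+r)^2}{\Gamma}-r^2\Big)\le\frac L{\Gamma-1}.$$

We remove the diagonal by the standard device of averaging copies (see [AMMN06, ABH+05]). Replace each $y_i$ by the mean of $\kappa=L\lceil\log_2L\rceil^2$ new sign variables, so that $N=\kappa L$. The matrix of $\Phi$ has trace at most $L^2$ in absolute value, and the substitution divides the trace by $\kappa$. Deleting the diagonal therefore changes the value of every sign vector by at most $L^2/\kappa=o(L/\Gamma)$.

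The optimum is thus at least $(1-o(1))L$ in case (1) and at most $(1+o(1))L/\Gamma$ in case (2). Since $\ln N=(2+o(1))\ln L$, the ratio is at least $((1-\delta)^2-o(1))\ln N$.

**Algorithm.** We truncate a Gaussian as in [CW04], but at a lower level, and we discard the samples in which too many coordinates are truncated.

Let $\mathrm{SDP}$ be the maximum of $\langle C,X\rangle$ over positive semidefinite $X$ with diagonal entries at most $1$. It is at least $x^TCx$ for every $x\in[-1,1]^N$. Fix a small $\delta>0$, and compute $X$ with $\langle C,X\rangle\ge(1-\delta)\mathrm{SDP}$. Since $C$ has zero diagonal, we may raise the diagonal entries of $X$ to $1$.

Sample a centered Gaussian $G$ with covariance $X$, and let $\tau^2=(1+\delta)\ln N$. Define $e$ from $G$ and $\tau$ as in Section 5.3. Let $\mathcal E$ be the event that $e$ has at most $\sqrt N$ nonzero entries, and set
$$z=(G-e)\,\mathbf 1_{\mathcal E}\ \in\ [-\tau,\tau]^N .$$

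By Fact 1, $\mu=\mathbb E\,e_i^2$ is $o(N^{-1/2})$ and $\Pr[e_i\ne0]\le\mu$. So $\mathcal E$ fails with probability $o(1)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,z_i^2\ge1-\mu-\sqrt{3\Pr[\mathcal E\text{ fails}]}=1-o(1).$$
For a unit vector $w$, the same inequality on the support of $e$ gives
$$\mathbb E\big[\langle w,e\rangle^2\mathbf 1_{\mathcal E}\big]\le\sqrt N\sum_iw_i^2\,\mathbb E\,e_i^2=\sqrt N\mu=o(1).$$
It follows that
$$\mathbb E\langle w,z\rangle^2\le(1+\delta)\,w^TXw+(1+1/\delta)\sqrt N\mu\le(1+\delta)\,w^TXw+\delta .$$
Hence $Y=(1+\delta)X+\delta I-\mathbb E\,zz^T$ is positive semidefinite, and its diagonal entries are at most $3\delta$. So $\langle C,Y\rangle\le3\delta\,\mathrm{SDP}$. Using $\langle C,I\rangle=0$, we obtain
$$\mathbb E\,z^TCz=(1+\delta)\langle C,X\rangle-\langle C,Y\rangle\ge(1-4\delta)\,\mathrm{SDP}.$$

The point $z/\tau$ lies in $[-1,1]^N$, so its value never exceeds $\mathrm{SDP}$. Its value is therefore at least $(1-5\delta)\mathrm{SDP}/\tau^2$ with probability at least $\delta/\tau^2$. Take the best of polynomially many samples. The objective is affine in each coordinate, so we can round the coordinates to $\pm1$ one at a time without decreasing it. The approximation ratio is at most $(1+\delta)\ln N/(1-5\delta)$. □

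## References

[ABH+05] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra. On non-approximability for quadratic programs. In *FOCS*, 2005.

[AMMN06] N. Alon, K. Makarychev, Y. Makarychev, and A. Naor. Quadratic forms on graphs. *Invent. Math.*, 163, 2006.

[Ban10] N. Bansal. Constructive algorithms for discrepancy minimization. In *FOCS*, 2010.

[Bha26] V. Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.

[Bri02] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 28, 2002.

[BRS17] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

[CNN11] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.

[CW04] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. In *FOCS*, 2004.

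[DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[Fei98] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

[GRSW16] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12, 2016.

[JM20] C. Jones and M. McPartlon. Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere. In *SODA*, 2020.

[KS13] S. Khot and M. Safra. A two-prover one-round game with strong soundness. *Theory of Computing*, 9, 2013.

[Meg01] A. Megretski. Relaxations of quadratic programs in operator theory and system analysis. In *Systems, Approximation, Singular Integral Operators, and Related Topics*. Birkhäuser, 2001.

[MR10] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *J. ACM*, 57, 2010.

[MZ24] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. In *STOC*, 2024.

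[NRT99] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86, 1999.

[NSS95] M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. In *FOCS*, 1995.

[Spe85] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289, 1985.

[VVYZ07] K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.*, 36, 2007.

## A The Tail Lower Bound

We prove Lemma 3. The sum of any subcollection of the variables is nonnegative with probability at least $1/2$, independently of the rest. So we may discard any set of variables at the cost of a factor $1/2$ in probability.

Suppose first that at least $\lceil\sqrt T\rceil$ of the variables can exceed $\sqrt T$. Keep exactly that many. They all exceed $\sqrt T$ with probability at least $e^{-\lceil\sqrt T\rceil\sqrt T/4}\ge2e^{-T/2}$, and then their sum exceeds $T$. The lemma holds in this case.

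Otherwise, at most $\sqrt T$ of the variables can exceed $\sqrt T$. We can then keep a subcollection in which $|Y_t|\le\sqrt T$ and $v_t=\mathbb E\,Y_t^2\le\delta$ for all $t$, and
$$T-\sqrt T\le\sum_tv_t\le T .$$

We change measure. Let $f(y)=\sqrt{1+y^2}$ and $\psi(y)=\ln(y+f(y))$. The function $\psi$ is odd and satisfies $|\psi(y)|\le|y|$. Moreover,
$$y\psi(y)-f(y)+1=\int_0^{|y|}\psi(r)\,dr\le y^2/2. \tag{10}$$
Let $Z_t=\mathbb E\,f(Y_t)$, so that $1\le Z_t\le1+\delta/2$. By symmetry, $(y+f(y))/Z_t$ is a probability density with respect to the law of $Y_t$. Write $\mathbb E'$ for expectation under the product of these new laws. The logarithm of the joint density is
$$\Lambda=\sum_t\big(\psi(Y_t)-\ln Z_t\big).$$

Odd functions of $Y_t$ have mean zero under the original law. Therefore
$$\mathbb E'\,Y_t=v_t/Z_t\ge(1-\delta/2)\,v_t .$$
Using (10) and $1-1/Z_t\le\ln Z_t$, we also get
$$\mathbb E'\,\psi(Y_t)-\ln Z_t=\frac{\mathbb E[Y_t\psi(Y_t)]}{Z_t}-\ln Z_t\le\frac{v_t}{2}+1-\frac1{Z_t}-\ln Z_t\le\frac{v_t}2 .$$
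Finally,
$$\mathbb E'\,\psi(Y_t)^2\le\mathbb E'\,Y_t^2=\frac{\mathbb E[Y_t^2f(Y_t)]}{Z_t}\le2\sqrt T\,v_t .$$

So under the new measure, both $\sum_tY_t$ and $\Lambda$ have variance at most $2T^{3/2}$. By Chebyshev's inequality, with probability at least $1/2$ under the new measure,
$$\sum_tY_t\ge(1-\delta/2)(T-\sqrt T)-3T^{3/4}\ge(1-\delta)T\qquad\text{and}\qquad\Lambda\le T/2+3T^{3/4}.$$
Under the original measure, this event has probability at least $\frac12e^{-T/2-3T^{3/4}}$. For large $T$ this is at least $2e^{-(1+\delta)T/2}$, which also pays for the discarded variables. □
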